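# A SHARP GMRES CONVERGENCE BOUND FOR LOCALIZED ILL-CONDITIONING AND POSITIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only a few eigenvectors of a diagonalizable matrix are nearly dependent, Sacchi and Simoncini bound the GMRES residual by a constrained min-max problem, with no eigenvector condition number in front of it. We determine how much can be gained from such localization, in the worst case, for matrices with spectrum in an interval $[1,\kappa]$. For orthogonal sums of a diagonal matrix and a block of order $s$ with a given bound on its eigenvector condition number, we find the largest relative residual at every step $m\ge 2s$, up to an absolute constant factor. We then show that $k$ mutually orthogonal pairs of sufficiently close eigenvectors are as harmful, in the same sense, as an arbitrary diagonalizable block of order $2k$, although they impose only $k$ constraints. As $\kappa\to\infty$, the longest near-stagnation they can cause lasts $(1.3254\ldots k+\mathcal O(1))\sqrt\kappa$ steps. Finally, we give examples in which replacing each pair by an arbitrarily close $2\times2$ defective block reduces the worst-case residual by a factor exponential in $k$.

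**Key words.** GMRES, min-max polynomial problem, ill-conditioned eigenvectors, lower bounds, Green's function

**AMS subject classifications.** 65F10, 41A10, 30C85

## 1. Introduction.

The GMRES method [13] approximates the solution of a nonsingular linear system $Ax=b$ by minimizing the Euclidean norm of the residual over a Krylov subspace. If $r_0$ is the initial residual and $\mathbb P_m$ is the space of polynomials of degree at most $m$, then in exact arithmetic
$$\|r_m\|=\min\{\|p(A)r_0\| : p\in\mathbb P_m,\ p(0)=1\}.$$
For $A=X\Lambda X^{-1}$ with eigenvalues in $[1,\kappa]$, Chebyshev polynomials give the classical estimate
$$\frac{\|r_m\|}{\|r_0\|}\le 2\,\mathrm{cond}(X)\,e^{-m\gamma},\qquad \gamma:=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.\tag{1.1}$$
For normal matrices the underlying min-max bound is attained [8], [10], whereas in general the eigenvalues alone do not restrict the convergence curve [9]. Between these extremes, $\mathrm{cond}(X)$ is a crude measure of nonnormality. Refinements use individual eigenvalue condition numbers [6] or the right-hand side [16], or treat outlying eigenvalues separately [1], [3]. The recent complexity bounds of [4] are sharp for normal matrices, but still rely on $\mathrm{cond}(X)$ for nonnormal ones.

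Sacchi and Simoncini [14] studied matrices whose ill-conditioning is confined to a small invariant subspace. Suppose that the eigenvectors are orthogonal except within $k$ pairs, each forming an angle of about $\varepsilon$, and let $\alpha_i,\beta_i$ be the eigenvalues of the $i$th pair. They proved that
$$\frac{\|r_m\|}{\|r_0\|}\le\frac{1+\sqrt5}{2}\ \min_{\substack{p\in\mathbb P_m,\ p(0)=1\\ p(\alpha_i)=(1-\varepsilon)p(\beta_i),\ i=1,\dots,k}}\ \max_j|p(\lambda_j)|;\tag{1.2}$$
see [14, Theorem 4.1 and Remark 4.3]. The large factor in (1.1) is thus traded for $k$ constraints. The price of these constraints is not estimated in [14], although in one experiment ten constraints are accompanied by ten steps of stagnation.

Our aim is to find this price for spectra in $[1,\kappa]$, and with it the limit of any bound based on the size and the conditioning of the nonnormal part. Theorem 2.2 gives the worst-case residual for a nonnormal block of order $s$, at all steps $m\ge2s$, up to an absolute constant. For $k$ pairs the same formula holds with $s=2k$. It is accurate to an absolute constant if the angle may be arbitrarily small, and to a factor $\mathcal O(k)$ if the angle is fixed.

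There are three consequences, all concerning the worst case over eigenvalues and initial residuals.

- For $m\ge4k$ and unrestricted angle, (1.2) is optimal up to a constant. It is also no better, up to a constant, than placing a root at each of the $2k$ ill-conditioned eigenvalues.
- For unrestricted angle and $\kappa\to\infty$, each pair costs about $1.3255\sqrt\kappa$ steps rather than one step.
- For $\kappa\ge1500$, the number of steps needed to reach a tolerance $\delta\le1/4$ is of order
$$\sqrt\kappa\,\big(\min\{k,\log(1/\varepsilon)\}+\log(1/\delta)\big).$$
Hence localization improves the order of the count given by (1.1) only if $k$ is small compared with $\log\mathrm{cond}(X)$.

The closest results in approximation theory concern polynomials with prescribed zeros. When the conditioning is unrestricted, our exponent reduces to the known growth function of incomplete polynomials, which have a multiple zero at an endpoint [11], [15]. The effect of prescribed zeros on circles and curves is estimated in [18], [17], up to constants in the exponent. We also use two classical tools, the comb representation of real-rooted polynomials [7] and polarization [5], [2]. To our knowledge, the two-sided GMRES bounds and the construction by which $k$ pairs imitate a block of order $2k$ are new.

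The paper is organized as follows. Section 2 describes the models and states the main theorem. Lower and upper bounds are proved in sections 3 and 4, and iteration counts are derived in section 5. Section 6 compares the pairs with nearby Jordan blocks. The estimates for Green's functions are collected in the appendix.

## 2. The worst case under localized ill-conditioning.

**2.1. Two models.** Fix $\kappa>1$, and let $0<\varepsilon<1$. We denote by $\mathcal B(s,\varepsilon)$ the set of matrices, of any order, that have spectrum in $[1,\kappa]$ and are unitarily similar to
$$\mathrm{blkdiag}(B,\Lambda_2),\qquad B=V\Lambda_1V^{-1}\in\mathbb C^{s\times s},\qquad \mathrm{cond}(V)\le1/\varepsilon,$$
with $\Lambda_1,\Lambda_2$ diagonal. The matrices of [14, section 4] have this block structure.

The set $\mathcal P(k,\varepsilon)$ is defined in the same way, but with $B$ a direct sum of $k$ blocks
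$$T_\varepsilon(\alpha,\beta)=\begin{bmatrix}\alpha&(\beta-\alpha)/\varepsilon\\0&\beta\end{bmatrix},\qquad \alpha\ne\beta,$$
each with its own eigenvalues. This is the setting of (1.2). For every polynomial $p$,
$$e_1^Tp(T_\varepsilon(\alpha,\beta))e_2=\frac{p(\beta)-p(\alpha)}{\varepsilon}.\tag{2.1}$$
The eigenvectors $(1,0)^T$ and $(1,\varepsilon)^T$ form a matrix with condition number at most $3/\varepsilon$. Hence $\mathcal P(k,\varepsilon)\subset\mathcal B(2k,\varepsilon/3)$.

The value $\varepsilon=0$ stands for unrestricted conditioning: $\mathcal B(s,0)$ and $\mathcal P(k,0)$ are the unions of the above sets over $0<\varepsilon<1$. For any of these classes $\mathcal C$, let
$$R_m(\mathcal C):=\sup_{A\in\mathcal C}\ \max_{r_0\ne0}\frac{\|r_m\|}{\|r_0\|}.$$

**2.2. The convergence exponent.** Let $K\subset\mathbb C$ be compact, star-shaped with respect to $0$, and not a single point. We write $g_K$ for the Green's function of its complement with pole at infinity, extended by zero on $K$; see [12]. It is continuous and subharmonic in $\mathbb C$, and positive and harmonic outside $K$. Moreover, $g_K(w)-\log|w|$ is bounded near infinity.

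By the maximum principle, $K\subset K'$ implies $g_K\ge g_{K'}$. The same principle, applied to $g_K(\lambda w)-g_K(w)$ with $\lambda>1$, shows that $g_K$ increases strictly along rays outside $K$. The number $\gamma$ in (1.1) is the value at $0$ of the Green's function of the complement of $[1,\kappa]$.

For real $0<s<m$ and $0\le\varepsilon<1$, consider the union of a disk and a sector,
$$K(s,\varepsilon):=\{|w|\le\varepsilon^{1/m}\}\cup\{|w|\le1,\ \pi s/m\le|\arg w|\le\pi\}.$$
We define $E=E_m(s,\varepsilon)$ as the unique real solution of
$$g_{K(s,\varepsilon)}(e^{E/m})=\gamma.$$

**Proposition 2.1.** *For $\varepsilon>0$ there are $1<c<d<\kappa$ such that, with $\psi(t)=m\,|t-d|^{1/2}|(t-1)(t-c)(t-\kappa)|^{-1/2}$,*
$$\int_1^c\psi=\pi s,\qquad\int_c^d\psi=\log\frac1\varepsilon,\qquad E_m(s,\varepsilon)=\int_0^1\psi-\log\frac1\varepsilon .$$
*For $\varepsilon=0$, with $\theta=s/m$ and $u=\sqrt{\theta^2+(1-\theta^2)/\kappa}$,*
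$$E_m(s,0)=m\log\frac{1+u}{1-u}-s\log\frac{u+\theta}{u-\theta}.\tag{2.2}$$

*Proof.* Let $f$ map the exterior of $[1,\kappa]$ conformally onto that of $K(s,\varepsilon)$, with $f(\infty)=\infty$ and $f>0$ on $(-\infty,1)$. Set $\Psi=m\log f$ and $L=\log(1/\varepsilon)$. By conformal invariance of Green's functions, $E=\Psi(0)$.

The function $\Psi$ maps the lower half-plane onto the polygon
$$\{x+\mathrm iy: x>0,\ 0<y<\pi m\}\cup\{x+\mathrm iy: x>-L,\ 0<y<\pi s\}.$$
Let $1,c,d,\kappa$ be the preimages of the vertices $-L$, $-L+\mathrm i\pi s$, $\mathrm i\pi s$, $\mathrm i\pi m$. The Schwarz–Christoffel formula, together with $\Psi'(z)\sim m/z$ at infinity, gives $|\Psi'|=\psi$ on the real axis. The first three identities follow from the side lengths and from $\Psi(1)=-L$.

For $\varepsilon=0$ we have $c=1$, and the residue of $\Psi'$ at $1$ has modulus $s$. Hence $d=1+\theta^2(\kappa-1)$. Replace $u$ on the right of (2.2) by $\sqrt{(d-z)/(\kappa-z)}$. The resulting function has derivative $\Psi'$, is real for $z<1$, and has zero real part at $z=d$. It therefore equals $\Psi(z)$, and $z=0$ gives (2.2). □

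We can now state the main result.

**Theorem 2.2.** *There is an absolute constant $C$ such that the following holds. Let $\kappa>1$, $0\le\varepsilon<1$, let $s\ge1$ and $m\ge2s$ be integers, and set $E=E_m(s,\varepsilon)$. Then*
$$\frac1{1+2e^{E}}\le R_m(\mathcal B(s,\varepsilon))\le\frac{C}{1+e^{E}}.\tag{2.3}$$
*If $s=2k$, then also*
$$\frac1{1+2k\,e^{E}}\le R_m(\mathcal P(k,\varepsilon))\le\frac{C}{1+e^{E}},\tag{2.4}$$
*and for $\varepsilon=0$ the lower bound in (2.4) improves to $1/(1+2e^E)$.*

The proof is completed in section 4. The value of $C$ that it gives is very large. Theorems 3.2, 3.4 and 4.4 provide bounds with small explicit constants, in terms of a finite-dimensional minimization problem.

*Example* 2.3. For $\kappa=10^4$, $k=10$ and $m=1000$, formula (2.2) gives $E_m(20,0)\approx-13.0$. Ten pairs with a small enough angle can therefore keep the relative residual above $0.99999$ for $1000$ steps. For a normal matrix with the same eigenvalues, (1.1) gives a relative residual below $5\cdot10^{-9}$ at that step.

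**2.3. An interpolation problem.** For nodes $t_0<\dots<t_m$ in $[1,\kappa]$, let $\ell_j$ be the Lagrange polynomials, and set
$$w_j:=(-1)^j\ell_j(0)=\prod_{l\ne j}\frac{t_l}{|t_l-t_j|},\qquad \tau_j:=(-1)^j\sum_{l\ge j}\ell_l(0).$$
Then $\tau_0=1$, $\tau_{m+1}=0$ and $w_j=\tau_j+\tau_{j+1}$. With $\Delta_jp:=p(t_j)-p(t_{j-1})$, summation by parts gives
$$p(0)=\sum_{j=0}^m(-1)^jw_j\,p(t_j)=p(t_0)+\sum_{j=1}^m(-1)^j\tau_j\,\Delta_jp,\qquad p\in\mathbb P_m.\tag{2.5}$$

**Lemma 2.4.**

(a) *For $l\ne j$ it holds that $w_j\ge\kappa^{1-m}/|t_j-t_l|$.*

(b) *For $1\le j\le m$, the function $\tau_j$ extends continuously to nondecreasing nodes with $t_{j-1}<t_j$. It is positive, and strictly increasing in each of $t_0,\dots,t_{j-1}$.*

(c) *If $q\in\mathbb P_m$ interpolates fixed values at the nodes, then $\partial q(0)/\partial t_j=-q'(t_j)\ell_j(0)$.*

*Proof.* Part (a) holds because every factor of $w_j$ is at least $1/\kappa$, and $t_l\ge1$.

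The function $z^{-1}\prod_l(1-z/t_l)^{-1}$ has residue $1$ at $0$ and residue $-\ell_l(0)$ at $t_l$. Hence, for $t_{j-1}<r<t_j$,
$$\tau_j=\frac1{2\pi\mathrm i}\oint_{|z|=r}\ \prod_{l<j}\frac{t_l/z}{1-t_l/z}\ \prod_{l\ge j}\frac1{1-z/t_l}\ \frac{dz}z .$$
Expanding each factor in a geometric series proves (b).

Finally, the polynomial $\partial q/\partial t_j$ equals $-q'(t_j)$ at $t_j$ and vanishes at the other nodes. This gives (c). □

For a vector $h=(h_0,\dots,h_m)$ with positive entries, define
$$F(h):=\min\Big\{\sum_{j=0}^mh_jw_j:\ 1=t_0<\dots<t_m=\kappa\Big\}.\tag{2.6}$$
The minimum exists by Lemma 2.4(a). Nodes in $[1,\kappa]$ that omit an endpoint give no smaller value. Indeed, division of all nodes by $t_0$ leaves the $w_j$ unchanged, and a subsequent dilation about $1$ with ratio larger than one decreases them.

For $0\le s\le m$ and $\eta>0$, we write $F_m(s,\eta)$ for $F(h)$ when the first $s$ entries of $h$ equal $\eta$ and the others equal $1$. This quantity is nondecreasing in $\eta$, and $F_m(s,0)$ denotes its limit as $\eta\to0$.

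## 3. Slow convergence caused by a few eigenvectors.

Our examples are obtained by writing the identity (2.5) in matrix form.

**Lemma 3.1.** *Let $A_i$ be real nonsingular matrices and $y_i,v_i$ real vectors such that*
$$p(0)=\sum_iy_i^Tp(A_i)v_i\qquad\text{for all }p\in\mathbb P_m.$$
*Then for $A=\mathrm{blkdiag}(A_i)$ there is a real $r_0$ with $\|r_m\|/\|r_0\|\ge1/J$, where $J=\sum_i\|y_i\|\|v_i\|$.*

*Proof.* Rescale each term so that $\|y_i\|=\|v_i\|$, replacing both vectors by zero if one of them vanishes. Stack the $y_i$ into $y$ and the $v_i$ into $r_0$, so that $\|y\|\|r_0\|=J$. The GMRES polynomial gives $1=y^Tr_m\le\|y\|\|r_m\|$. □

We call $J$ the cost of the representation. For $1\le s\le m$, split (2.5) as
$$p(0)=\sum_{j=1}^{s-1}(-1)^j\tau_j\Delta_jp+\Big[p(t_0)+\sum_{j=s}^m(-1)^j\tau_j\Delta_jp\Big].\tag{3.1}$$
The bracket is represented by the $1\times1$ blocks $t_0,t_{s-1},\dots,t_m$, at a cost of at most $1+2\sum_{j\ge s}\tau_j$. The ill-conditioned block will represent the first sum at a small cost.

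**Theorem 3.2.** *For $1\le s\le m$ and $0<\varepsilon<1$,*
$$R_m(\mathcal B(s,\varepsilon))\ge\frac1{1+2F_m(s,\varepsilon)}.$$

*Proof.* Take nodes attaining $F_m(s,\varepsilon)$. For $s=1$ the first sum in (3.1) is empty. For $s\ge2$ it equals $\sum_{j<s}c_jp(t_j)$, where
$$\sum_j c_j=0,\qquad\sum_j|c_j|=2\sum_{j=1}^{s-1}\tau_j .$$
The vectors $u$ and $y$ with entries $u_j=|c_j|^{1/2}$ and $y_j=\mathrm{sign}(c_j)u_j$ are therefore orthogonal. Let
$$V=I-(1-\varepsilon)\frac{uu^T}{\|u\|^2},\qquad B=V\,\mathrm{diag}(t_0,\dots,t_{s-1})\,V^{-1}.$$
Then $\mathrm{cond}(V)=1/\varepsilon$, $Vy=y$ and $Vu=\varepsilon u$. Consequently,
$$y^Tp(B)(\varepsilon u)=\sum_jc_jp(t_j),$$
at the cost $\varepsilon\sum_j|c_j|$. Since $\tau_j\le w_j$, the total cost is at most $1+2F_m(s,\varepsilon)$. □

By (2.1), a pair represents the single difference $c\,(p(\beta)-p(\alpha))$ at the cost $\varepsilon|c|$. For $s=2k$ the first sum in (3.1) contains $2k-1$ differences, and only $k$ pairs are available. The next lemma shows that suitable nodes make $k$ differences suffice.

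**Lemma 3.3.** *Let $m\ge2k$ and $\varepsilon>0$, and set $\tau_*=\max\{\tau_1,\tau_3,\dots,\tau_{2k-1}\}$. The function*
$$J_\varepsilon:=1+2\sum_{j=2k}^m\tau_j+\varepsilon\Big(k\tau_*+\sum_{i=1}^{k-1}\tau_{2i}\Big)\tag{3.2}$$
*attains its minimum over $1=t_0<\dots<t_m=\kappa$. At every minimizer, $\tau_1=\tau_3=\dots=\tau_{2k-1}$.*

*Proof.* On a sublevel set of $J_\varepsilon$ all the $\tau_j$ are bounded, and hence so are all the $w_j$. By Lemma 2.4(a) the nodes stay separated, so the minimum is attained.

Suppose that at a minimizer $\tau_l<\tau_*$ for some odd $l\le2k-1$. We claim that the map
$$(t_1,\dots,t_{m-1})\mapsto(\tau_j)_{1\le j\le m,\ j\ne l}$$
has a nonsingular Jacobian there. Otherwise there are $d_1,\dots,d_m$, not all zero and with $d_l=0$, such that $\sum_jd_j\tau_j$ has zero gradient.

Let $q\in\mathbb P_m$ interpolate the fixed values determined by $q(t_0)=0$ and $\Delta_jq=(-1)^jd_j$. By (2.5), $q(0)=\sum_jd_j\tau_j$ for every position of the nodes. Lemma 2.4(c) then shows that, at the minimizer, $q'$ vanishes at $t_1,\dots,t_{m-1}$. Since $\Delta_lq=0$, Rolle's theorem gives a further zero in $(t_{l-1},t_l)$. Thus $q'$ has $m$ zeros and vanishes identically. All the $d_j$ are then zero, a contradiction.

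By the inverse function theorem, a small change of the nodes decreases every $\tau_j$ with $1\le j\le m$, $j\ne l$, and keeps $\tau_l$ below the maximum. This decreases $J_\varepsilon$, which is impossible. □

**Theorem 3.4.** *For $m\ge2k$ and $0<\varepsilon<1$ there are a real matrix $A_\varepsilon\in\mathcal P(k,\varepsilon)$ of order $m+3$ and a real $r_0$ such that*
$$\frac{\|r_m\|}{\|r_0\|}\ge\frac1{1+2F_m(2k,k\varepsilon/4)}.$$

*Proof.* At a minimizer of $J_\varepsilon$, Lemma 3.3 and a telescoping sum give
$$\sum_{j=1}^{2k-1}(-1)^j\tau_j\Delta_jp=-\tau_*\big(p(t_{2k-1})-p(t_0)\big)+\sum_{i=1}^{k-1}(\tau_*+\tau_{2i})\big(p(t_{2i})-p(t_{2i-1})\big).$$
Accordingly, let $A_\varepsilon$ be the direct sum of
$$T_\varepsilon(t_0,t_{2k-1}),\qquad T_\varepsilon(t_{2i-1},t_{2i})\ \ (1\le i<k),\qquad\mathrm{diag}(t_0,t_{2k-1},t_{2k},\dots,t_m).$$
By (2.1), these blocks represent (3.1) with $s=2k$ at a cost of at most $\min J_\varepsilon$.

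For arbitrary nodes, the term in parentheses in (3.2) is at most
$$k\sum_{j=1}^{2k-1}\tau_j\le\frac k2\sum_{j=0}^{2k-1}w_j .$$
Together with $\tau_j\le w_j$, this gives $\min J_\varepsilon\le1+2F_m(2k,k\varepsilon/4)$. Lemma 3.1 completes the proof. □

## 4. An upper bound for any location of the ill-conditioned eigenvalues.

In section 3 the ill-conditioned eigenvalues were the smallest ones. We now show that no other placement is worse, provided that one more ill-conditioned eigenvalue is allowed.

We associate with $h$ a star of $2m$ spikes,
$$S(h):=\bigcup_{-m<j\le m}\{re^{\mathrm i\pi j/m}:0\le r\le h_{|j|}^{1/m}\}.$$
The first lemma is a form of the comb representation [7, section 2].

**Lemma 4.1.** *It holds that $g_{S(h)}(F(h)^{1/m})=\gamma$.*

*Proof.* At a minimizer of (2.6), let $P\in\mathbb P_m$ satisfy $P(t_j)=(-1)^jh_j$. Then $P(0)=F(h)$, and $P'(t_j)=0$ for $0<j<m$ by Lemma 2.4(c). Hence $P$ has degree $m$, and it is monotone with one zero on each interval $[t_{j-1},t_j]$.

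The branch $f=P^{1/m}$ that is positive on $(-\infty,1)$ is analytic outside $[1,\kappa]$ and has a simple pole at infinity. Its boundary values on the two sides of $[1,\kappa]$ form a closed curve whose image is exactly $S(h)$. This curve has winding number zero about every point outside $S(h)$. By the argument principle, $f$ takes each such value exactly once.

A value in $S(h)$ cannot be taken outside $[1,\kappa]$. Such a value is also a boundary value, so by the open mapping theorem an open set of values would be taken twice, whereas $S(h)$ has no interior. Thus $f$ is a conformal map between the two exteriors, and $g_{S(h)}(f(0))=\gamma$. □

Let $\Pi$ be an open half-plane with $0\in\partial\Pi$, and let $w^*$ be the reflection of $w$ in $\partial\Pi$. The polarization $K'$ of a star $K$ is defined as follows. For $w\in\overline\Pi$, the point $w$ belongs to $K'$ if and only if both $w$ and $w^*$ belong to $K$, while $w^*$ belongs to $K'$ if and only if at least one of them does. Inequalities of the next type are well known [5], [2], and we include a proof of the one we need.

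**Lemma 4.2.** *It holds that $g_K\le g_{K'}$ on $\overline\Pi$.*

*Proof.* Write $u=g_K$, $v=g_{K'}$, $u^*(w)=u(w^*)$ and $v^*(w)=v(w^*)$. On $\overline\Pi$ set
$$\varphi=\max\{0,\ u-v,\ u^*-v,\ u+u^*-v-v^*\},$$
and extend $\varphi$ to $\mathbb C$ by reflection. This function is continuous and bounded, and it vanishes on $K'\cap\overline\Pi$.

We check the local submean inequality at a point $w\in\overline\Pi$. It is trivial if $\varphi(w)=0$. Assume then that $\varphi(w)>0$, so that $w\notin K'$ and $v$ is harmonic near $w$. It suffices to find a subharmonic minorant of $\varphi$ near $w$ that equals $\varphi$ at $w$.

If $w\in\Pi$ and $w^*\notin K'$, all four functions in the maximum are subharmonic near $w$.

If $w\in\Pi$ and $w^*\in K'$, then $v^*(w)=0$ and one of $u(w),u^*(w)$ is zero. The maximum at $w$ is then attained by $u-v$ or by $u^*-v$, and both are subharmonic near $w$.

If $w\in\partial\Pi$, the maximum is attained by the last function, which is symmetric and harmonic near $w$.

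Thus $\varphi$ is bounded and subharmonic in $\mathbb C$, and hence constant. Since $\varphi(0)=0$, the result follows. □

**Proposition 4.3.** *Let $0<\varepsilon<1$ and $s<m$. If $h\in\{\varepsilon,1\}^{m+1}$ has at most $s$ entries equal to $\varepsilon$, then $F(h)\ge F_m(s+1,\varepsilon)$.*

*Proof.* The star $S(h)$ has at most $2s$ short spikes. Suppose that spike $l$ is long, spike $j$ is short, and $|l|<|j|$. Consider the reflection that exchanges their directions, and let $\Pi$ be the half-plane containing the direction of spike $l$. Then $\Pi$ contains the positive real axis, and the reflection permutes the $2m$ directions.

Polarization exchanges each long spike in $\Pi$ with its mirror image whenever the latter is short. It preserves the number of short spikes, and it strictly increases the sum of the absolute indices of the long ones. By Lemma 4.2, it does not decrease the Green's function on the positive axis.

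After finitely many such operations no pair $l,j$ of this kind remains. Every spike with $|j|\ge s+1$ is then long, since otherwise the $2s+1$ spikes with $|l|\le s$ would all be short. The final star therefore contains the star $S'$ associated with $F_m(s+1,\varepsilon)$. By Lemma 4.1,
$$g_{S'}\big(F_m(s+1,\varepsilon)^{1/m}\big)=\gamma=g_{S(h)}\big(F(h)^{1/m}\big)\le g_{S'}\big(F(h)^{1/m}\big).$$
Strict monotonicity along the positive axis completes the proof. □

**Theorem 4.4.** *Let $1\le s<m$, $0\le\varepsilon<1$ and $z_1,\dots,z_s\in[1,\kappa]$. There is a real $p\in\mathbb P_m$ such that*
$$\max_{[1,\kappa]}|p|\le1,\qquad\max_i|p(z_i)|\le\varepsilon,\qquad p(0)\ge F_m(s+1,\varepsilon).$$
*For $\varepsilon=0$ it can be chosen divisible by $\prod_i(z-z_i)$, even if some of the $z_i$ coincide. Moreover,*
$$R_m(\mathcal B(s,\varepsilon))\le\frac1{F_m(s+1,\varepsilon)}.\tag{4.1}$$

*Proof.* Let $\varepsilon>0$. Take a finite set $Z\subset[1,\kappa]$ that contains the $z_i$ and has more than $m$ points. Put $h(z)=\varepsilon$ at the $z_i$ and $h(z)=1$ elsewhere. By linear programming duality, over real polynomials in $\mathbb P_m$,
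$$\max\{p(0):|p|\le h\text{ on }Z\}=\min\Big\{\sum_{z\in Z}h(z)|c_z|:\ q(0)=\sum_{z\in Z}c_zq(z)\ \text{ for all }q\in\mathbb P_m\Big\}.$$
The problem on the right has $m+1$ equality constraints, so it has a solution supported on $m+1$ nodes. Its coefficients are necessarily the $\ell_j(0)$. By Proposition 4.3 and the observation after (2.6), the common value is at least $F_m(s+1,\varepsilon)$.

Now let $Z$ increase to a dense subset of $[1,\kappa]$. A convergent subsequence of the maximizers yields $p$. Letting $\varepsilon\to0$ gives the case $\varepsilon=0$ for distinct $z_i$, and a further limit allows them to coincide.

Finally, let $A\in\mathcal B(s,\varepsilon)$ with $\varepsilon>0$, and take the eigenvalues of $B$ as the $z_i$. Then $\|p(A)\|\le1$, and the residual polynomial $p/p(0)$ gives (4.1). The case $\varepsilon=0$ follows by taking the supremum over $\varepsilon$. □

*Remark* 4.5. The upper bound does not require orthogonality. Let $A=X\Lambda X^{-1}$ have spectrum in $[1,\kappa]$. Write $X=[X_1,X_2]$ and $X^{-H}=[Y_1,Y_2]$, where $X_2$ and $Y_2$ have $s<m$ columns. Set $c_i=\|X_i\|\|Y_i\|$, and assume $c_1<c_2$. The polynomial of Theorem 4.4 with $\varepsilon=c_1/c_2$ satisfies $\|p(A)\|\le2c_1$. Hence
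$$\frac{\|r_m\|}{\|r_0\|}\le\frac{2c_1}{F_m(s+1,c_1/c_2)}.$$

It remains to relate $F_m$ to the exponent $E_m$. The following result is proved in the appendix.

**Proposition 4.6.** *Let $1\le s<m$ be integers, $0\le\varepsilon<1$ and $E=E_m(s,\varepsilon)$.*

(a) *$F_m(s,\varepsilon)\le e^E$.*

(b) *If $m\ge2s$, then $\max\{1,F_m(s+1,\varepsilon)\}\ge e^{E-800}$.*

(c) *If $m\ge2s$ and $m\gamma\ge\frac52s$, then $E\ge m\gamma-\frac52s$.*

(d) *If $m\gamma\le\min\{s,\pi^{-1}\log(1/\varepsilon)\}$, then $E\le0$.*

*Proof of Theorem* 2.2. For $\varepsilon>0$, the lower bounds follow from Theorems 3.2 and 3.4, Proposition 4.6(a), and the inequality
$$F_m(2k,k\varepsilon/4)\le kF_m(2k,\varepsilon).$$
For $\varepsilon=0$ we first let $\varepsilon\to0$ in those two theorems, so the factor $k$ does not arise.

The upper bound in (2.3) follows from (4.1), Proposition 4.6(b) and $R_m\le1$. For (2.4) we use in addition $\mathcal P(k,\varepsilon)\subset\mathcal B(2k,\varepsilon/3)$ and $F_m(s+1,\varepsilon/3)\ge F_m(s+1,\varepsilon)/3$. □

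*Remark* 4.7. A polynomial that vanishes at all the $\alpha_i$ and $\beta_i$ satisfies the constraints in (1.2). By Theorem 4.4, such polynomials already make the right-hand side of (1.2) at most $2/F_m(2k+1,0)$. For $m\ge4k$, Proposition 4.6(b) and Theorem 2.2 show that the minimum of this number and $1$ is at most an absolute multiple of $R_m(\mathcal P(k,0))$. Thus no bound improves on (1.2) by more than a constant in the worst case over $\mathcal P(k,0)$. In that worst case, the $k$ constraints cost as much as $2k$ prescribed roots.

## 5. The length of the delay.

Let $N(k,\varepsilon,\delta)$ be the smallest $m$ for which $R_m(\mathcal P(k,\varepsilon))\le\delta$. If $s$ is fixed, $\kappa\to\infty$ and $m/\sqrt\kappa\to\mu>0$, then $mu\to\sqrt{s^2+\mu^2}$ in (2.2). Therefore
$$E_m(s,0)\to\mathcal E(\mu,s):=2\sqrt{s^2+\mu^2}-2s\,\mathrm{arsinh}(s/\mu).\tag{5.1}$$
The limit vanishes at $\mu=\lambda_*s$, where $\lambda_*=0.66274\ldots$ solves $\sqrt{1+\lambda^2}=\mathrm{arsinh}(1/\lambda)$. This number is known as the Laplace limit.

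**Corollary 5.1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for all $k\ge1$,*
$$\limsup_{\kappa\to\infty}\Big|\frac{N(k,0,\delta)}{\sqrt\kappa}-2\lambda_*k\Big|\le C_\delta .$$

*Proof.* We have $\partial\mathcal E/\partial\mu=2\sqrt{s^2+\mu^2}/\mu\ge2$. Take $m=\lfloor\mu\sqrt\kappa\rfloor$ and $c>0$, and apply Theorem 2.2 with $s=2k$ and $\varepsilon=0$.

For $\mu=2\lambda_*k+c$ it gives $\limsup R_m\le Ce^{-2c}$. For $\mu=2\lambda_*k-c$, if this is positive, it gives $\liminf R_m\ge1/(1+2e^{-2c})$. Choose $c$, depending only on $\delta$, so that the first bound is below $\delta$ and the second is above it. Since $R_m$ is nonincreasing in $m$, the result follows. □

**Corollary 5.2.** *For $\kappa\ge1500$, $k\ge1$, $0<\varepsilon<1$ and $0<\delta\le1/4$, the number $N(k,\varepsilon,\delta)$ lies between two positive absolute multiples of*
$$\sqrt\kappa\,\big(\min\{k,\log(1/\varepsilon)\}+\log(1/\delta)\big).$$

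*Proof.* In this range $\gamma$ is comparable with $\kappa^{-1/2}$, and $\gamma\le1/(6\pi)$. By (1.1), $R_m\le6\varepsilon^{-1}e^{-m\gamma}$. By (2.4) and Proposition 4.6(c), $R_m\le Ce^{5k-m\gamma}$ whenever $m\gamma\ge5k$. These two estimates give the upper bound.

For the lower bound, note that pairs on which $r_0$ has no component can be appended to any example. Lemma 3.1, applied to the first formula in (2.5), thus gives $R_m\ge1/F(1,\dots,1)$. The corresponding star lies in the unit disk, so $F(1,\dots,1)\le e^{m\gamma}$ by Lemma 4.1. Hence $N\ge\gamma^{-1}\log(1/\delta)$.

Let $l=\min\{k,\lfloor\log(1/\varepsilon)\rfloor\}$. If $l=0$, the proof is complete. Otherwise $l\varepsilon/4\le e^{-l/2}$, and $m=\lfloor l/(2\pi\gamma)\rfloor$ exceeds $2l$. Parts (a) and (d) of Proposition 4.6 give $F_m(2l,e^{-l/2})\le1$. Theorem 3.4 with $l$ pairs then yields $R_m\ge1/3>\delta$, so that $N>l/(2\pi\gamma)$. The two lower bounds together prove the claim. □

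## 6. A comparison with the nearby Jordan blocks.

In [14, section 3], the block $T_\varepsilon(\alpha,\beta)$ is compared with the defective matrix
$$T_{\varepsilon,J}(\alpha,\beta)=\begin{bmatrix}\alpha&(\beta-\alpha)/\varepsilon\\-\varepsilon(\beta-\alpha)/4&\beta\end{bmatrix},$$
whose double eigenvalue is $\xi=(\alpha+\beta)/2$. For a single pair, the two residual histories are shown there to be close as $|\beta-\alpha|\to0$.

With several pairs, closeness of the eigenvalues and of the matrices is not sufficient. When the eigenvalues cluster at $1$, the $k$ defective blocks can be handled by a root of multiplicity $k+1$, whereas the $k$ pairs can cost as much as a root of multiplicity $2k$. These numbers agree only for $k=1$.

For $A_\varepsilon$ in Theorem 3.4, let $A_{\varepsilon,J}$ be obtained by replacing each block $T_\varepsilon$ with $T_{\varepsilon,J}$.

**Theorem 6.1.** *Let $k\ge1$, let $\kappa$ be sufficiently large depending on $k$, and set $m=\lfloor k\sqrt\kappa\rfloor$. As $\varepsilon\to0$, all paired eigenvalues of $A_\varepsilon$ tend to $1$, so that $\|A_\varepsilon-A_{\varepsilon,J}\|=o(\varepsilon)$. For all sufficiently small $\varepsilon$,*
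$$\max_{r_0\ne0}\frac{\|r_m\|}{\|r_0\|}\ge1-2e^{-k}\ \text{ for }A_\varepsilon,\qquad\max_{r_0\ne0}\frac{\|r_m\|}{\|r_0\|}\le C'e^{-k}\ \text{ for }A_{\varepsilon,J},$$
*where $C'$ is an absolute constant.*

*Proof.* Let $t^*$ be a limit point, as $\varepsilon\to0$, of the minimizers of $J_\varepsilon$. The weights $w_j$ with $j\ge2k$ stay bounded along these minimizers. By Lemma 2.4(a), $t^*$ therefore belongs to the set
$$1=t_0\le\dots\le t_{2k-1}<t_{2k}<\dots<t_m=\kappa .$$
By Lemma 2.4(b), the function $J_0=1+2\sum_{j\ge2k}\tau_j$ is continuous on this set and strictly increasing in $t_1,\dots,t_{2k-1}$.

For all distinct nodes $t$ we have $J_0(t^*)\le\lim_{\varepsilon\to0}J_\varepsilon(t)=J_0(t)$. By continuity, $t^*$ minimizes $J_0$ on the whole set. This forces $t^*_{2k-1}=1$ and proves the first assertion.

From (5.1) we obtain $\mathcal E(k,2k)<-1.3k$ and $\mathcal E(k,k)>k$. Since $\partial\mathcal E/\partial s=-2\,\mathrm{arsinh}(s/\mu)$, also $\mathcal E(k,k+1)>k-3$. For large $\kappa$, Proposition 4.6 thus gives
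$$F_m(2k,0)<e^{-k},\qquad\max\{1,F_m(k+2,0)\}\ge e^{k-803}.\tag{6.1}$$
The first inequality and Theorem 3.4 prove the bound for $A_\varepsilon$.

By Theorem 4.4 there is a $p\in\mathbb P_m$ divisible by $(z-1)^{k+1}$, with $|p|\le1$ on $[1,\kappa]$ and $p(0)\ge F_m(k+2,0)$. Write $p'(z)=(z-1)^kq(z)$. Let $\xi_1,\dots,\xi_k$ be the midpoints of the pairs, and set
$$p_\varepsilon(z)=p(0)+\int_0^zq(t)\prod_{i=1}^k(t-\xi_i)\,dt .$$
Then $p_\varepsilon\in\mathbb P_m$ and $p_\varepsilon\to p$ as $\varepsilon\to0$.

The $i$th defective block satisfies $(T_{\varepsilon,J}-\xi_iI)^2=0$. Since $p_\varepsilon'(\xi_i)=0$, it follows that $p_\varepsilon(T_{\varepsilon,J})=p_\varepsilon(\xi_i)I$. Hence $\|p_\varepsilon(A_{\varepsilon,J})\|\le2$ for small $\varepsilon$. Every relative residual for $A_{\varepsilon,J}$ is then at most $\min\{1,2/F_m(k+2,0)\}$, and (6.1) completes the proof. □

## 7. Conclusions.

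For spectra in $[1,\kappa]$ and steps $m\ge2s$, we have determined the worst-case GMRES residual in the presence of a nonnormal block of order $s$, up to an absolute constant. When the conditioning is unrestricted, the simplest model of [14], made of separate pairs of close eigenvectors, already attains the worst case for blocks of the same total order. Localization thus removes the factor $\mathrm{cond}(X)$ from the classical bound, but for large $\kappa$ it leaves a delay proportional to $k\sqrt\kappa$, which no analysis valid for the whole class can remove.

Particular spectra and right-hand sides may behave much better. We have not treated complex or indefinite spectra, and we do not know whether the factor $k$ in (2.4) is needed when the angle is fixed.

## Appendix A. Estimates for the Green's functions.

Fix $m$ and $0<\varepsilon<1$, and set $L=\log(1/\varepsilon)$. Let $S_n$ be the star associated with $F_m(n,\varepsilon)$. In the variable $\zeta=x+\mathrm iy$, define
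$$H_n(\zeta)=m\,g_{S_n}(e^{\zeta/m}),\qquad U_\sigma(\zeta)=m\,g_{K(\sigma,\varepsilon)}(e^{\zeta/m}).$$
Both functions are subharmonic, even and $2\pi m$-periodic in $y$, and at least $\max\{x,0\}$. Both equal $x+\mathcal O(1)$ as $x\to+\infty$. The function $U_\sigma$ is positive and harmonic on
$$D_\sigma=\{x>0\}\cup\{x>-L,\ \mathrm{dist}(y,2\pi m\mathbb Z)<\pi\sigma\}$$
and vanishes elsewhere. The function $H_n$ vanishes on horizontal slits at the heights $y=\pi j$. These occupy $x\le-L$ for $|j|<n$ and $x\le0$ for $n\le|j|\le m$, and repeat periodically. By Lemma 4.1 and the definition of $E_m$,
$$H_n(\log F_m(n,\varepsilon))=m\gamma=U_s(E_m(s,\varepsilon)).\tag{A.1}$$
We shall use the maximum principle for periodic harmonic functions that are bounded above. It follows from the usual one in the variable $w=e^{\zeta/m}$.

The first lemma compares the slits with a solid region.

**Lemma A.1.** *If $n\ge1$ and $n+60<m$, then $H_n(x)\le U_{n+60}(x+60\pi)$ for $x\ge0$.*

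*Proof.* The function $W(\zeta)=U_{n+60}(\zeta+60\pi)$ is positive and harmonic in the open disk of radius $60\pi$ about each point of $\overline{D_n}$. By Harnack's inequality, $|\nabla\log W|\le\nu:=1/(30\pi)$ on $\overline{D_n}$.

Any two points of $\overline{D_n}\cap\{0\le y\le\pi m\}$ are joined within this set by one horizontal and one vertical segment. Using symmetry and periodicity, we obtain
$$W(\zeta')\le W(\zeta)\,e^{\nu(|x-x'|+|y-y'|)},\qquad\zeta,\zeta'\in\overline{D_n}.\tag{A.2}$$

The complement of $D_n$ is a union of closed horizontal half-strips of width $\pi$. Their vertical ends lie on $\partial D_n$, at $x=-L$ or at $x=0$, and $H_n$ vanishes on their horizontal sides. At depth $d$ in such a half-strip, the harmonic measure of the end is at most $\frac4\pi\arctan e^{-d}$. Hence, at depth $d$,
$$H_n\le\min\Big\{1,\frac4\pi e^{-d}\Big\}\max_{\text{end}}H_n.\tag{A.3}$$

Let $M=\max_{\partial D_n}H_n/W$. The maximum principle gives $H_n\le\max\{M,1\}W$ on $\overline{D_n}$, so it suffices to exclude $M>1$.

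Suppose that $M>1$ is attained at $\zeta_0$, where we may take $0\le\mathrm{Im}\,\zeta_0\le\pi m$. Since $H_n$ vanishes on the horizontal parts of $\partial D_n$, the point $\zeta_0$ lies on an end. Let $|\zeta-\zeta_0|=4$, and let $d$ be the depth of $\zeta$, with $d=0$ for $\zeta\in D_n$. Since $4\sqrt2+\pi<10$, (A.2) and (A.3) give
$$H_n(\zeta)\le H_n(\zeta_0)\,e^{\nu(10+d)}\min\Big\{1,\frac4\pi e^{-d}\Big\}.$$
The right-hand side is always at most $e^{11\nu}H_n(\zeta_0)$. For $d\ge2$ it is at most $0.18\,e^{11\nu}H_n(\zeta_0)$.

The arc $2\pi/3\le\arg(\zeta-\zeta_0)\le\pi$ lies at depth at least $2$. This is clear if $\mathrm{Re}\,\zeta_0=-L$. If $\mathrm{Re}\,\zeta_0=0$, it holds because $\pi n\le y\le\pi m+4\le2\pi m-\pi n$ on the arc. The mean of $H_n$ over the circle is therefore at most
$$e^{11\nu}\Big(\frac56+\frac{0.18}6\Big)H_n(\zeta_0)<0.98\,H_n(\zeta_0).$$
This contradicts subharmonicity. □

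The second lemma controls the dependence on $\sigma$.

**Lemma A.2.** *Let $0<\sigma\le2m/3$ and $x\ge0$. Then $U_\sigma(x)\le x+\frac52\sigma$, and*
$$U_\sigma(x)\le U_s\big(x+10(\sigma-s)\big)\qquad\text{for }0<s<\sigma .$$

*Proof.* Let $U^0\ge U_\sigma$ and $D^0\supset D_\sigma$ be the function and the domain corresponding to $K(\sigma,0)$, and put $\theta=\sigma/m$.

The function $U^0$ does not depend on $\kappa$. To estimate $U^0(x)$ we may therefore choose $\kappa$ so that $x=E_m(\sigma,0)$. With $v=\kappa^{-1/2}$, this means that
$$U^0(x)=m\log\frac{1+v}{1-v}.$$
If $v\le\theta$, then $\theta\le2/3$ gives $U^0(x)\le\frac32\sigma\log5$. If $v>\theta$, the number $u$ in (2.2) satisfies $u\ge v$ and $u\ge\theta\sqrt{2-\theta^2}\ge1.2\,\theta$. Then (2.2) gives $U^0(x)-x\le\sigma\log11$. In both cases,
$$U^0(x)\le x+\tfrac52\sigma,\tag{A.4}$$
which proves the first assertion.

Let $\Phi$ be analytic on $D^0$, real on the real axis, and such that $\mathrm{Re}\,\Phi=U^0$. Then $\Phi(\zeta+2\pi\mathrm im)=\Phi(\zeta)+2\pi\mathrm im$, and $\partial_y\mathrm{Im}\,\Phi=\partial_xU^0\ge0$.

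Under the map $\Psi$ in the proof of Proposition 2.1, the boundary ray $\{x\le0,\ y=\pi\sigma\}$ corresponds to $1<z\le1+\theta^2(\kappa-1)$. The composition $\Phi\circ\Psi$ is $m$ times the complex Green's function of $[1,\kappa]$. On this ray we therefore have
$$\mathrm{Im}\,\Phi=2m\arcsin\sqrt{\frac{z-1}{\kappa-1}}\le2m\arcsin\theta<\frac34\pi\sigma .$$
By monotonicity in $y$ and symmetry,
$$|\mathrm{Im}\,\Phi|<\tfrac34\pi\sigma\qquad\text{for }x\le0,\ |y|<\pi\sigma.\tag{A.5}$$

Set $\lambda=\min\{1,4(\sigma-s)/\sigma\}$ and $\phi(\zeta)=(1-\lambda)\zeta+\lambda\Phi(\zeta)$. We claim that $\phi(D_\sigma)\subset D_s$. If $\lambda=1$, then $\mathrm{Re}\,\phi>0$ and the claim is clear. Otherwise, since $\mathrm{Re}\,\phi(\zeta)\ge x$, it suffices by periodicity to consider $-L<x\le0$ and $|y|<\pi\sigma$. There (A.5) gives
$$|\mathrm{Im}\,\phi|<\pi\sigma(1-\lambda/4)=\pi s,$$
which proves the claim.

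Thus $U_s\circ\phi$ is positive, harmonic and periodic on $D_\sigma$, and equals $x+\mathcal O(1)$ at infinity. By the maximum principle, $U_\sigma\le U_s\circ\phi$. For real $x\ge0$, (A.4) gives $\phi(x)\le x+\frac52\lambda\sigma\le x+10(\sigma-s)$. □

*Proof of Proposition* 4.6. First let $\varepsilon>0$. Since $S_s\subset K(s,\varepsilon)$, we have $H_s\ge U_s$, and (A.1) gives (a).

For (b), we first show that
$$H_{s+1}(x)\le U_s(x+800),\qquad x\ge0.\tag{A.6}$$
If $m\ge366$, then $s+61\le2m/3$, and Lemmas A.1 and A.2 give
$$H_{s+1}(x)\le U_{s+61}(x+60\pi)\le U_s(x+60\pi+610).$$
If $m<366$, we use $S_{s+1}\supset[-1,0]$ and $g_{[-1,0]}(w)=\mathrm{arcosh}(2w+1)\le\log(6w)$ for $w\ge1$. These give
$$H_{s+1}(x)\le x+m\log6\le x+800\le U_s(x+800).$$
This proves (A.6).

If $E\ge800$, then (A.6) at $x=E-800$ and (A.1) yield $\log F_m(s+1,\varepsilon)\ge E-800$. If $E<800$, part (b) is trivial.

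Part (c) follows from (A.1) and the first assertion of Lemma A.2, applied with $\sigma=s$ and $x=m\gamma-\frac52s$.

For (d), the function $U_s$ is harmonic in the disk of radius $r=\min\{\pi s,L\}$ about $0$, and $U_s\ge\max\{x,0\}$. The mean value property gives $U_s(0)\ge r/\pi\ge m\gamma$. Hence $E\le0$.

Finally, by the maximum principle,
$$0\le g_{K(s,0)}-g_{K(s,\varepsilon)}\le\max_{|w|\le\varepsilon^{1/m}}g_{K(s,0)}(w),$$
and the right-hand side tends to zero with $\varepsilon$. Hence $E_m(s,\varepsilon)\to E_m(s,0)$, and all four statements extend to $\varepsilon=0$. □

## REFERENCES

[1] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[2] F. Brock and A. Yu. Solynin, *An approach to symmetrization via polarization*, Trans. Amer. Math. Soc., 352 (2000), pp. 1759–1796.

[3] S. L. Campbell, I. C. F. Ipsen, C. T. Kelley, and C. D. Meyer, *GMRES and the minimal polynomial*, BIT, 36 (1996), pp. 664–675.

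[4] C. Chen, E. N. W. Epperly, M. W. Mahoney, R. A. Meyer, and J. Urschel, *A New Angle on Matrix-Vector Complexity*, preprint, arXiv:2611.31955, 2026.

[5] V. N. Dubinin, *Symmetrization in the geometric theory of functions of a complex variable*, Russian Math. Surveys, 49 (1994), pp. 1–79.

[6] M. Embree, *How Descriptive are GMRES Convergence Bounds?*, preprint, arXiv:2209.01231, 2022.

[7] A. Eremenko and P. Yuditskii, *Comb functions*, Contemp. Math., 578 (2012), pp. 99–118; arXiv:1109.1464.

[8] A. Greenbaum and L. Gurvits, *Max-min properties of matrix factor norms*, SIAM J. Sci. Comput., 15 (1994), pp. 348–358.

[9] A. Greenbaum, V. Pták, and Z. Strakoš, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[10] W. Joubert, *A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems*, SIAM J. Sci. Comput., 15 (1994), pp. 427–439.

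[11] J. H. B. Kemperman and G. G. Lorentz, *Bounds for polynomials with applications*, Indag. Math., 41 (1979), pp. 13–26.

[12] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, Cambridge, 1995.

[13] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[14] G. Sacchi and V. Simoncini, *A GMRES convergence analysis for localized invariant subspace ill-conditioning*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 542–563.

[15] E. B. Saff and R. S. Varga, *The sharpness of Lorentz's theorem on incomplete polynomials*, Trans. Amer. Math. Soc., 249 (1979), pp. 163–186.

[16] D. Titley-Peloquin, J. Pestana, and A. J. Wathen, *GMRES convergence bounds that depend on the right-hand-side vector*, IMA J. Numer. Anal., 34 (2014), pp. 462–479.

[17] V. Totik, *Polynomials with zeros and small norm on curves*, Proc. Amer. Math. Soc., 140 (2012), pp. 3531–3539.

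[18] V. Totik and P. P. Varjú, *Polynomials with prescribed zeros and small norm*, Acta Sci. Math. (Szeged), 73 (2007), pp. 593–611.
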